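# How many sensors are needed to track a generalized Nash equilibrium on a physical network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Liu, Wang, Mei and Lu track the generalized Nash equilibrium (GNE) of a resource sharing market with a Kalman filter. Their observation matrix has full column rank, so the number of sensors grows with the network. We ask how many sensors are needed if only the equilibrium has to be recovered. We keep their quadratic costs, linear constraints and Gaussian random-walk disturbance. We assume that the initial state is known and that the market is still feasible, with high probability, at four times the tracking horizon.

For $n$ prosumers, meters on $(n/\varepsilon)^{O(1/\varepsilon)}$ individual constraints give mean-square error $\varepsilon$, relative to the range of the market potential, up to terms for infeasibility, delay and measurement noise. This count is independent of the size and topology of the network. Conversely, for small $\varepsilon$ and $n\ge\varepsilon^{-2}$, some instances require $n^{\Omega(1/\varepsilon)}$ sensors, even if arbitrary fixed linear sensors without noise are allowed. Two prosumers can already require $e^{\Omega(1/\varepsilon)}$ sensors.

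**Keywords:** Generalized Nash equilibrium, Sensor placement, State estimation, Sharing market, Gaussian analysis

## 1 Introduction

### 1.1 Background

In the market of reference [1], prosumers trade over a physical network whose operating limits drift at random. An operator estimates the network state and steers the trades toward the current GNE. One motivation for the estimator is that some states cannot be measured. The analysis nevertheless needs at least as many independent readings as there are states.

The network may be far larger than the market, so fewer readings might suffice. At any instant, at most $n$ constraints determine the equilibrium of $n$ prosumers. However, the operator does not know which ones they are, and each constraint may have only a tiny chance of binding. We ask whether the number of sensors can be bounded in terms of $n$ and the accuracy alone.

### 1.2 Related works

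#### 1.2.1 Measurement feedback and sensor selection

References [1, 2] combine feedback optimization with estimation of the whole state. References [3, 4] assume that the whole constrained output is measured with a controlled error. Sensor selection for a given system is studied in [5] for estimation and in [6] for linear-quadratic control. Reference [7] recovers locational marginal emissions from a few buses when the congestion structure is given. Reference [8] learns active constraint sets by sampling, which is effective when a few sets carry most of the probability. We assume nothing about the active sets.

#### 1.2.2 Approximation by functions of few variables

The closest result known to us is reference [9]. It approximates the supremum of a Gaussian process by a shifted maximum with a dimension-free number of terms. This concerns a scalar convex function, and corresponds roughly to one prosumer. For several prosumers the equilibrium is a vector-valued minimizer, and its coordinates need not be convex. Active subspace bounds [10] apply to vector-valued maps, but they require spectral decay of a gradient covariance.

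We borrow several ideas. Degree truncation followed by hypercontractivity is the scheme of Friedgut's junta theorem [11]. Sampling by squared length comes from [12]. Counting determining constraints by Helly's theorem is familiar from the scenario approach [13]. Our main lower bound encodes a multipartite version of the spherical spin glass [14].

### 1.3 Contributions

Under the model and the feasibility assumption of Section 2, we prove two results.

1. **A network-independent sensor count.** Meters on $(n/\varepsilon)^{O(1/\varepsilon)}$ constraints suffice, up to the additional error terms in Theorem 1. No observability or constraint qualification is needed.
2. **Lower bounds.** For small $\varepsilon$ and $n\ge\varepsilon^{-2}$, the worst-case number of fixed linear sensors is $n^{\Theta(1/\varepsilon)}$. For smaller $n\ge2$, its logarithm is determined within a factor $O(\log(1/\varepsilon))$.

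### 1.4 Organization

Section 2 gives the model and Section 3 the tracker. Section 4 proves the bounds. Section 5 gives two examples, and Section 6 concludes.

*Notations:* $|\cdot|$ is the Euclidean or Frobenius norm, $|x|_A^2=x^TAx$, and $\|V\|_q=(\mathbb E|V|^q)^{1/q}$. We write $\operatorname{mmse}(V\mid Y)=\mathbb E|V-\mathbb E[V|Y]|^2$, and $\operatorname{mmse}_A$ when the norm is $|\cdot|_A$. The vector $\gamma$ is standard Gaussian, and expectations of functions on $\mathbb R^p$ are taken at $\gamma$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Generalized Nash game with few sensors

### 2.1 Resource sharing market

Prosumer $i\in\{1,\dots,n\}$ trades $x_i$ and has cost
$$c_ix_i^2+d_ix_i+e_i-\Big(p^0-a\sum_jx_j\Big)x_i,\qquad a,c_i>0 .$$
The trade bounds and any time-invariant shared limits form a polytope $\mathcal X$. The network state $z_t=B''x_t+g_t\in\mathbb R^p$ must satisfy $B'z_t\le h$. Equivalently, $Bx_t\le b_t$ with $B=B'B''$ and $b_t=h-B'g_t$.

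By [1, Proposition 1], the GNE with equal shadow prices is the minimizer of the potential
$$f(x)=\tfrac12x^TAx+\sum_i(d_i-p^0)x_i,\qquad A=2\operatorname{diag}(c_i)+aI+a\mathbf 1\mathbf 1^T,$$
over $\{x\in\mathcal X:Bx\le b_t\}$. We measure errors relative to
$$\Delta=\max_{\mathcal X}f-\min_{\mathcal X}f .$$
Evaluating $f$ at a midpoint gives $|x-x'|_A^2\le8\Delta$ on $\mathcal X$.

The vector $g_0$ is known, and the increments of $g_t$ are independent $N(0,\Sigma_z)$. Fix a horizon $T$ and write
$$b_t=b_0+Sw_{t/T},\qquad S=-\sqrt T\,B'\Sigma_z^{1/2},$$
where $w_s$ is a standard Brownian motion. Every triple $(B,S,b_0)$ arises from a network: take $z=(x,w)$ and $B'=[B,-S]$.

Let $K$ be the polyhedron of vectors $w$ for which $Bx\le b_0+Sw$ has a solution in $\mathcal X$. For $w\in K$, let $x(w)$ be the GNE. It is continuous and piecewise affine on $K$ [15]. Outside $K$, let $x(w)$ be a fixed fallback trade in $\mathcal X$. The target is $x_t^*=x(w_{t/T})$.

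Reference [1] assumes feasibility at all times. This cannot hold almost surely when $S\ne0$, so we use the following version.

**Assumption A1:** The market is feasible at time $4T$ with probability at least $1-\delta$, where $\delta\le1/4$. That is, $\mathbb P(2\gamma\in K)\ge1-\delta$.

### 2.2 Sensors and tracking error

The readings are $y_t=Hz_t+\omega_t$, with independent noises $\omega_t\sim N(0,\Sigma_y)$. Each row of the fixed matrix $H$ is a *sensor*. A sensor is a *meter* if it is a row of $B'$, such as the voltage of one bus in [1].

The operator knows the trades and can subtract their effect. A sensor therefore reads a linear functional of $w$, and a meter reads one coordinate of $Sw$. The least worst-slot error of any causal tracker is
$$\mathcal E(H)=\max_{1\le t\le T}\operatorname{mmse}_A(x_t^*\mid y_1,\dots,y_{t-1}).$$

## 3 GNE tracking algorithm

With few sensors, clearing the market at the Kalman estimate can fail (Section 5.1). We use the classical device of posterior sampling instead.

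**Algorithm 1**

*Initialization:* Install the meters given by Theorem 1. Then, for $t=1,\dots,T$:

**S1:** Use the Kalman filter to compute the Gaussian law of $b_t$ given $y_1,\dots,y_{t-1}$.

**S2:** Draw a sample $b'$ from this law, including its unobserved components.

**S3:** Carry out the GNE for the limits $b'$, or the fallback trade if they are infeasible.

Given the readings, the trade and the target are independent and identically distributed. The worst-slot error of Algorithm 1 is therefore exactly $2\mathcal E(H)$.

## 4 Tracking analysis

The upper bound takes three steps.

- **Shadow prices.** Assumption A1 confines them to a set of bounded Gaussian width.
- **Sparse metering.** This forces the low-degree part of the equilibrium to depend mainly on a few meters.
- **Online measurement.** A continuity estimate extends the result to all slots and to noisy readings.

In Sections 4.2–4.4 we change variables so that $A=I$, $\Delta=1$ and the fallback trade is $0$. Thus $|x|\le3$ on $\mathcal X$. The case $\Delta=0$ is trivial.

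### 4.1 Gaussian tools

We use the following standard facts [16–19]. Functions are locally Lipschitz with polynomially bounded derivatives.

**(G1)** We have $\operatorname{Var}\varphi\le\mathbb E|\nabla\varphi|^2$. The orthogonal projection $\varphi_{\le L}$ onto polynomials of degree at most $L$ satisfies
$$\mathbb E(\varphi-\varphi_{\le L})^2\le\mathbb E|\nabla\varphi|^2/L,\qquad \nabla(\varphi_{\le L})=(\nabla\varphi)_{\le L-1}.$$

**(G2)** A vector-valued polynomial $Y$ of degree at most $L$ satisfies $\|DY\|_2\le\sqrt L\|Y\|_2$, and $\|Y\|_q\le q^{L/2}\|Y\|_2$ for $q\ge2$.

**(G3)** The divergence $\partial^*V=\langle w,V\rangle-\operatorname{div}V$ satisfies
$$\mathbb E\langle\nabla\varphi,V\rangle=\mathbb E[\varphi\,\partial^*V],\qquad \|\partial^*V\|_2^2\le\|V\|_2^2+\|DV\|_2^2 .$$
We apply it to matrices row by row.

**(G4)** If $\mathbb E\sup_{v\in U}\langle v,\gamma\rangle\le R$, then $U$ contains an $\eta$-net of size at most $\exp(CR^2/\eta^2)$.

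**(G5)** If two continuous Gaussian processes on a compact set have equal means, and the first has smaller increment variances, then the first has the smaller expected maximum.

**(G6)** If $\varphi$ is $R$-Lipschitz, then $\mathbb P(\varphi>\mathbb E\varphi+s)\le e^{-s^2/(2R^2)}$.

### 4.2 Size of the shadow prices

Put $G=K/2$ and let $U=\{v:\langle v,w\rangle\le1\ \forall w\in G\}$. Define
$$\nu(w)=\max_{v\in U}\langle v,w\rangle,\qquad |w|_*=\max_{v\in U}|\langle v,w\rangle| .$$

The set $G$ contains the ball of radius $2/3$. Otherwise it would miss a half-space of Gaussian measure greater than $1/4$. Hence $U$ lies in the ball of radius $3/2$, and $G=\{\nu\le1\}$, $K=\{\nu\le2\}$.

The variable $\nu(\gamma)$ has a median at most $1$ and standard deviation at most $3/2$. Since $|w|_*\le\nu(w)+\nu(-w)$, we obtain
$$\mathbb E|\gamma|_*\le5. \tag{1}$$

For $w\in K$, let $\lambda(w)$ be the least-norm multiplier of the network constraints, and put $u(w)=-S^T\lambda(w)$.

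**Lemma 1** *Suppose Assumption A1 holds. For $w,w'\in K$,*
$$|x(w)-x(w')|^2\le\langle u(w)-u(w'),w-w'\rangle,\qquad (2-\nu(w))\,u(w)\in U. \tag{2}$$
*For almost every $w\in K$, the rows of $Dx(w)$ and the vector $\nabla\nu(w)$ lie in the span of at most $2n+1$ rows of $S$.*

*Proof.* Write $x=x(w)$ and $x'=x(w')$. The KKT conditions give
$$1\ge\langle\nabla f(x),x'-x\rangle\ge\langle\lambda(w),Bx-Bx'\rangle\ge\langle u(w),w'-w\rangle .$$
Adding the inequality between the second and last terms to its counterpart at $w'$ proves the first claim. Taking $w'=w+(2-\nu(w))v$ with $v\in G$ proves the second.

By Carathéodory's theorem, $x(w)$ minimizes $f$ subject to at most $n$ linearly independent active constraints, imposed as equalities. For each such set, the minimizer is an affine function of at most $n$ coordinates of $Sw$.

By Helly's theorem, $K=\bigcap_IK_I$, where $|I|\le n+1$ and $K_I$ retains only the network constraints in $I$. Thus $\nu$ is the maximum of the gauges of the sets $K_I/2$. Each gauge depends only on $S_Iw$.

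There are finitely many choices in both cases. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree, which completes the proof. □

**Lemma 2** *Suppose Assumption A1 holds. Let $\Theta$ be a bounded, locally Lipschitz field of positive semidefinite matrices with polynomially bounded derivative. If $\Theta$ vanishes where $\nu\ge3/2$, then*
$$\mathbb E\operatorname{tr}(Dx\,\Theta\,Dx^T)\le4\,\mathbb E|\partial^*\Theta|_* .$$

*Proof.* On $\{\nu\le7/4\}$ we have $u\in4U$. Set $u=0$ elsewhere. Convolve $x$ and $u$ with a smooth probability density supported in the ball of radius $\rho\le1/6$, obtaining $x_\rho$ and $u_\rho$. Then $u_\rho\in4U$ everywhere.

By Jensen's inequality, $x_\rho$ and $u_\rho$ satisfy the first inequality of (2) on $\{\nu<3/2\}$. On that set, $|Dx_\rho v|^2\le\langle Du_\rho v,v\rangle$ for all $v$. Therefore (G3) gives
$$\mathbb E\operatorname{tr}(Dx_\rho\Theta Dx_\rho^T)\le\mathbb E\operatorname{tr}(\Theta Du_\rho)=\mathbb E\langle u_\rho,\partial^*\Theta\rangle\le4\,\mathbb E|\partial^*\Theta|_* .$$
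Let $\rho\to0$ and apply Fatou's lemma. □

Define
$$\chi=\min\{1,(3-2\nu)_+\},\qquad\tilde x=\chi x .$$
The map $\tilde x$ is Lipschitz and equals $x$ on $G$. Also $\nabla\chi\in-2U$, so $|\nabla\chi|\le3$.

For $\Theta=\chi^2I$ we have $\partial^*\Theta=\chi^2w-2\chi\nabla\chi$. Lemma 2 gives $\mathbb E\chi^2|Dx|^2\le4(5+9)=56$, and hence
$$\tau:=\mathbb E|D\tilde x|^2\le2\cdot56+2\cdot81=274. \tag{3}$$

### 4.3 Error of sparse metering

Bound (3) alone does not give a sensor count. The function $|w|-\sqrt p$ has a unit gradient, yet a few linear readings cannot predict it. The next lemma supplies the missing property: the equilibrium hardly responds along a low-degree vector field that is spread over many directions.

**Lemma 3** *Suppose Assumption A1 holds. Let $L\ge1$ and $0<\eta\le1$. Let $Y:\mathbb R^p\to\mathbb R^p$ be a polynomial of degree at most $L$ with*
$$\|Y\|_2\le1,\qquad\|\langle Y,v\rangle\|_2\le(c_0\eta)^{L+1}|v|\quad\text{for all }v,$$
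*where $c_0$ is a sufficiently small absolute constant. Then*
$$\mathbb E|D\tilde x\,Y|\le25L^{1/4}\eta^{1/2}.$$

*Proof.* By (1) and (G4), $U$ contains an $\eta$-net $\mathcal V$ of size at most $e^q$, where $q=C/\eta^2\ge2$. For every vector $Z$,
$$|Z|_*\le\eta|Z|+\max_{v\in\mathcal V}|\langle v,Z\rangle| . \tag{4}$$

Put $Y_v=\langle Y,v\rangle$. The $L^q$ norm of a maximum over $\mathcal V$ is at most $e$ times the largest $L^q$ norm. Hence (G2) gives, for small $c_0$,
$$\Big\|\max_{\mathcal V}|Y_v|\Big\|_2\le\tfrac32e\,q^{L/2}(c_0\eta)^{L+1}\le\eta,\qquad\Big\|\max_{\mathcal V}|\nabla Y_v|\Big\|_2\le\eta\sqrt L . \tag{5}$$
In particular, $\mathbb E|Y|_*\le2\eta$.

Set
$$V=\frac{\chi^2Y}{1+|Y|^2},\qquad\Theta=YV^T .$$
The maps $y\mapsto y/(1+|y|^2)$ and $y\mapsto yy^T/(1+|y|^2)$ are bounded by $1$ and are $2$-Lipschitz. Thus $|DV|$ and $|D\Theta|$ are at most $6+2|DY|$. By (G2) and (G3), both $\|\partial^*V\|_2$ and $\|\partial^*\Theta\|_2$ are at most $9\sqrt L$.

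For fixed $v$,
$$\langle v,\partial^*\Theta\rangle=Y_v\,\partial^*V-\langle\nabla Y_v,V\rangle .$$
Together with (4), (5) and Cauchy–Schwarz, this yields
$$\mathbb E|\partial^*\Theta|_*\le(9+9+1)\eta\sqrt L .$$

Lemma 2 now gives
$$\big(\mathbb E\chi|Dx\,Y|\big)^2\le\mathbb E(1+|Y|^2)\cdot\mathbb E\operatorname{tr}(Dx\,\Theta Dx^T)\le152\,\eta\sqrt L .$$
The remaining part of $D\tilde x\,Y$ is $x\langle\nabla\chi,Y\rangle$. Its expected norm is at most $6\,\mathbb E|Y|_*\le12\eta$. Adding the two bounds proves the lemma. □

**Proposition 1** *Suppose Assumption A1 holds. For every integer $L\ge1$, there is a set $J$ of at most $(2nL)^{CL}$ constraints such that*
$$\operatorname{mmse}(x(\gamma)\mid S_J\gamma)\le C(1/L+\delta).$$

*Proof.* Since $\mathbb E|x-\tilde x|^2\le9\delta$, it suffices to treat $\tilde x$. We may assume $\tau>0$. Put
$$\eta=n^{-2}L^{-5/2},\qquad N=\lceil(c_0\eta)^{-4(L+1)}\rceil,\qquad\Gamma=\mathbb E[D\tilde x^TD\tilde x].$$

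Draw $N$ independent scenarios $w^l$ with density $|D\tilde x|^2/\tau$ relative to Gaussian measure, and set
$$\widehat\Gamma=\frac\tau N\sum_{l=1}^N\frac{D\tilde x(w^l)^TD\tilde x(w^l)}{|D\tilde x(w^l)|^2}.$$
This estimator is unbiased, and each fraction in the sum has norm at most $1$. Hence $\mathbb E|\widehat\Gamma-\Gamma|^2\le\tau^2/N$. Fix a sample with $|\widehat\Gamma-\Gamma|\le\tau N^{-1/2}$ that avoids the null set of Lemma 1.

Let $J$ collect the rows that Lemma 1 assigns to these scenarios. Then $|J|\le(2n+1)N\le(2nL)^{CL}$. Let $P$ be the orthogonal projector onto $\ker S_J$. We have $P\widehat\Gamma P=0$, so
$$P\Gamma P\preceq\tau N^{-1/2}I. \tag{6}$$

Let $Q=\tilde x_{\le L}$ and $Y_i=P\nabla Q_i=(P\nabla\tilde x_i)_{\le L-1}$. Orthogonal projection decreases $L^2$ norms. By (3) and (6), the field $Y_i/\sqrt\tau$ therefore satisfies the hypotheses of Lemma 3. Consequently,
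$$\mathbb E|Y_i|^2=\mathbb E\langle Y_i,\nabla\tilde x_i\rangle\le25\sqrt\tau\,L^{1/4}\eta^{1/2}=\frac{25\sqrt\tau}{nL}.$$

The Poincaré inequality on $\ker S_J$ gives
$$\operatorname{mmse}(Q\mid S_J\gamma)\le\sum_i\mathbb E|Y_i|^2\le25\sqrt\tau/L .$$
Finally, $\mathbb E|\tilde x-Q|^2\le\tau/L$ by (G1). □

### 4.4 Error of online measurement

**Lemma 4** *Suppose Assumption A1 holds. Let $v,v'$ be centered and jointly Gaussian, each with covariance at most $I$. If $\operatorname{Cov}(v-v')\preceq\rho I$, then*
$$\mathbb E|x(v)-x(v')|^2\le10\sqrt\rho+32\delta .$$

*Proof.* Choose an independent Gaussian $\zeta$ so that $v\pm\zeta$ are standard. If $v\notin G$, then by convexity one of $v\pm\zeta$ is outside $G$. Thus $\mathbb P(v\notin G)\le2\delta$, and likewise for $v'$. These events contribute at most $32\delta$.

If both points lie in $G$, then (2) gives $|x(v)-x(v')|^2\le2|v-v'|_*$. By Jensen's inequality and (1), $\mathbb E|v-v'|_*\le5\sqrt\rho$. □

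**Theorem 1** *Suppose Assumption A1 holds and $0<\varepsilon\le1/2$. There is a matrix $H$ consisting of at most $(n/\varepsilon)^{C/\varepsilon}$ meters such that, whenever $\Sigma_y\preceq rH\Sigma_zH^T$,*
$$\mathcal E(H)\le C\Delta\left(\varepsilon+\delta+\sqrt{\frac{1+\sqrt r}{T}}\right).$$

*Proof.* Let $L=\lceil1/\varepsilon\rceil$. For each $s\in\{1/L^2,2/L^2,\dots,1\}$, the matrix $\sqrt s\,S$ satisfies Assumption A1, because $K$ is convex and contains $0$. Apply Proposition 1 to each of these matrices. Take the union of the resulting sets and discard redundant rows of $S$. Let $E$ be the span of the chosen rows, and write $w=w^E+w^\perp$.

The readings are equivalent to $w^E_{t/T}$ plus noise of covariance at most $(r/T)I$. Put $\ell=1+\sqrt r$. We claim that the Kalman prediction error on $E$ has covariance at most $(\ell/T)I$.

This holds at $t=1$. If it holds at time $t$, an update with scalar gain $1/\ell$ has error covariance at most
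$$\frac1T\left(\frac{(\ell-1)^2}\ell+\frac r{\ell^2}\right)I\preceq\frac{\ell-1}TI,$$
since $r\le\ell(\ell-1)$. The Kalman update does at least as well, and the next increment adds $I/T$. The claim follows.

Fix $t$. Let $\widehat w\in E$ be the Kalman prediction, and choose a grid point $s$ with $0\le s-t/T\le L^{-2}$. With $\bar w$ an independent copy of $w$, consider the four points
$$w_{t/T},\qquad w_s,\qquad w_s^E+\bar w_s^\perp,\qquad\widehat w+\bar w_s^\perp .$$
We bound the mean-square change of $x$ between consecutive points. For the first and last pairs, Lemma 4 applies with $\rho=L^{-2}+\ell/T$. For the middle pair, the change equals $2\operatorname{mmse}(x(w_s)\mid w_s^E)\le C(1/L+\delta)$.

The last point depends only on past readings and independent randomness. The conditional mean of $x_t^*$ predicts at least as well as the value of $x$ there. Undoing the normalization completes the proof. □

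**Remark 1** *The meter count does not depend on $T$, the number of states, the number of constraints or their conditioning. The ratio $r$ compares the noise with the one-step variation of the chosen readings, and may depend on the network.*

### 4.5 Lower bounds

For a compact set $\mathcal Y\subset\mathbb R^{n_0}\times\mathbb R^p$, define
$$W(x,w)=\max_{(\theta,\phi)\in\mathcal Y}\{\langle\phi,w\rangle-\langle\theta,x\rangle\},\qquad\mathsf x(w)=\arg\min_x\{\tfrac12|x|^2+W(x,w)\}.$$
By the minimax theorem, $\mathsf x(w)=\mathbb E_\mu\theta$, where the probability measure $\mu$ on $\mathcal Y$ maximizes
$$\mathcal J(\mu)=\mathbb E_\mu\langle\phi,w\rangle-\tfrac12|\mathbb E_\mu\theta|^2. \tag{7}$$

**Lemma 5** *Suppose $|\theta|^2\le R$ on $\mathcal Y$ and $\mathbb P(|W(0,\gamma)|>10R)\le\delta$, where $0<\delta\le1/4$. For every $n>n_0$ and every $T$, there is an instance with $n$ prosumers that satisfies Assumption A1 and has $\Delta\le43R$. In this instance, any $k$ sensors satisfy*
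$$\sqrt{\mathcal E(H)}\ge\inf_{\operatorname{rank}\Pi\le k}\sqrt{\operatorname{mmse}(\mathsf x(\gamma)\mid\Pi\gamma)}-\sqrt{10R\delta},$$
*where $\Pi$ ranges over orthogonal projectors.*

*Proof.* Use trades $(x,s)\in\mathbb R^{n_0}\times\mathbb R$ and fix any others at zero. Restrict $x$ to a polytope between the balls of radii $\sqrt R$ and $2\sqrt R$, and require $|s|\le20R$. For $(\theta,\phi)$ in a finite subset of $\mathcal Y$, impose
$$\langle\phi,w\rangle-\langle\theta,x\rangle\le s .$$
Choose $(c_i,d_i)=(1/2,p^0)$ for the coordinates of $x$, and $(a,p^0+1)$ for $s$. The potential is $\frac12|x|^2+s+O(a)$, so $\Delta\le43R$ for small $a$. The $A$-norm dominates the Euclidean norm of the $x$-part.

Suppose $|W(0,\gamma)|\le10R$. Then $(0,20R)$ is feasible at $2\gamma$, which proves Assumption A1. Moreover, $|W(x,\gamma)|\le12R$ on the polytope, and $|\mathsf x|^2\le R$ by (7). As $a\to0$ and the finite subset becomes dense, the $x$-part of the GNE at $\gamma$ therefore converges to the unique minimizer $\mathsf x(\gamma)$.

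On the complementary event their squared distance is at most $9R$. By dominated convergence, some instance has mean-square distance at most $10R\delta$.

Finally, the readings depend on a projected path $(\Pi w_s)_{s\le1}$ and independent noise. The Brownian bridge is independent of $w_1$. Hence the readings predict $x_T^*$ no better than $\Pi w_1$ does, and the triangle inequality finishes the proof. □

**Theorem 2** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $T\ge1$. In each case below, some instance satisfies Assumption A1 with $\delta\le\varepsilon^2$ and has $\mathcal E(H)>\varepsilon\Delta$ for every choice of $k$ sensors:*

1. *$n\ge2$ and $k\le e^{c/\varepsilon}$;*
2. *$n\ge\varepsilon^{-2}$ and $k\le n^{c/\varepsilon}$.*

*Proof of case 1.* Take $n_0=1$, $p=2N$ and $\eta=(\log N)^{-1/2}$, with $N$ large. Split the coordinate vectors into two groups $e_{\pm,i}$, $i\le N$, and let $\mathcal Y=\{(\pm\eta,\eta e_{\pm,i})\}$. A union bound shows that Lemma 5 applies with $R=1$ and $\delta=N^{-2}$.

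Let $M_\pm$ be the maxima of the two groups of coordinates. Then $\mathsf x$ is $(M_+-M_-)/2$ clipped to $[-\eta,\eta]$. By the Gumbel limit for Gaussian maxima, $(M_+-M_-)/\eta$ converges to a nondegenerate symmetric law. Thus $\operatorname{Var}\mathsf x\ge c/\log N$.

The gradient of $\mathsf x$ is either zero or half the difference of the two maximizing coordinate vectors. Each of these is uniform in its group. By (G1),
$$\operatorname{Var}\mathbb E[\mathsf x\mid\Pi\gamma]\le\mathbb E|\Pi\nabla\mathsf x|^2\le\frac k{2N}.$$
For $k\le\sqrt N$, Lemma 5 gives $\mathcal E(H)\ge c\Delta/\log N$. Take $N=\lfloor e^{c'/\varepsilon}\rfloor$ with $c'$ small.

*Proof of case 2.* Let $N\ge j$, where $j$ exceeds a large absolute constant. Put $n_0=jN$ and $\beta=1/(16\sqrt{n_0})$. Let $\theta=(\theta^1,\dots,\theta^j)$ range over $j$-tuples of unit vectors in $\mathbb R^N$, and set $\Phi(\theta)=\theta^1\otimes\dots\otimes\theta^j$.

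Write $w=(\zeta,Z)\in\mathbb R^{n_0}\times\mathbb R^{N^j}$, and choose $\mathcal Y$ so that
$$W(x,w)=\max_\theta\Big\{\frac3{\sqrt N}\langle\zeta,\theta\rangle+\beta\langle Z,\Phi(\theta)\rangle-\langle\theta,x\rangle\Big\}.$$
We will show that $\mathsf x$ responds to a slice of the tensor $Z$ selected by $\zeta$. Fixed sensors miss almost all of this slice.

**Step 1: Feasibility.** We use the inequality
$$\Big|\prod_l s_l-\prod_l s_l'\Big|\le\sum_l|s_l-s_l'|,\qquad s_l,s_l'\in[-1,1]. \tag{8}$$
Applied to $s_l=\langle\theta^l,\theta'^l\rangle$ and $s'_l=1$, it gives $|\Phi(\theta)-\Phi(\theta')|\le|\theta-\theta'|$. By (G5),
$$\mathbb EW(0,\gamma)\le3j+\beta j\sqrt N\le4j .$$
The function $W(0,\cdot)$ is $4$-Lipschitz. It is nonnegative, as averaging over $\theta$ shows. By (G6), Lemma 5 applies with $R=j$ and $\delta=e^{-j^2}$.

**Step 2: Linearization.** Condition on $\zeta$. Put $e^l=\zeta^l/|\zeta^l|$ and $v=\theta-e$. A subscript $\perp$ denotes projection orthogonal to $e^l$ in each block. Define
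$$\Lambda\psi=\sum_le^1\otimes\dots\otimes\psi_\perp^l\otimes\dots\otimes e^j,\qquad\mathcal R(\theta)=\Phi(\theta)-\Phi(e)-\Lambda v .$$
The summands of $\Lambda\psi$ are orthogonal, so $|\Lambda\psi|=|\psi_\perp|$. Thus $\xi=\Lambda^TZ$ is standard Gaussian on the $j(N-1)$-dimensional tangent space at $e$.

For two points $\theta,\theta'$, put $\psi=\theta-\theta'$ and $\rho=\max\{|v|,|v'|\}$. Since $\langle e^l,v^l\rangle=-|v^l|^2/2$,
$$\sum_l|\langle e^l,\psi^l\rangle|\le\rho|\psi| .$$
Let $\pi_l=\prod_{i\ne l}\langle\theta^i,e^i\rangle$, and define $\pi'_l$ likewise. By (8), $\pi_l\ge1-\rho^2/2$ and $|\pi_l-\pi_l'|\le\rho|\psi|$. Hence
$$\begin{aligned}\langle\Phi(\theta)-\Phi(\theta'),\Lambda\psi\rangle&=\sum_l\pi_l|\psi^l_\perp|^2+\sum_l(\pi_l-\pi_l')\langle v'^l_\perp,\psi^l_\perp\rangle\\&\ge(1-\rho^2/2)|\psi_\perp|^2-\rho^2|\psi|^2 .\end{aligned}$$
Expanding the square gives
$$|\mathcal R(\theta)-\mathcal R(\theta')|^2\le|\psi|^2-|\psi_\perp|^2+3\rho^2|\psi|^2\le4\rho^2|\psi|^2 .$$
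Also $\langle|v|v-|v'|v',\psi\rangle\ge\rho|\psi|^2/2$. Therefore
$$|\mathcal R(\theta)-\mathcal R(\theta')|\le4\big||v|v-|v'|v'\big| . \tag{9}$$

Define $M_\pm=\max_\theta\{\pm\beta\langle Z,\mathcal R(\theta)\rangle-|v|^2/2\}$. By (9) and (G5), we may compare with the process $4\beta|v|\langle\gamma',v\rangle-|v|^2/2$, where $\gamma'$ is standard Gaussian in $\mathbb R^{n_0}$. Using $|v|^2\le4j$ and (G6), we obtain
$$\mathbb E[M_\pm\mid\zeta]\le4j\,\mathbb E\big(4\beta|\gamma'|-\tfrac12\big)_+=\frac j{\sqrt{n_0}}\,\mathbb E\big(|\gamma'|-2\sqrt{n_0}\big)_+\le e^{-n_0/2}. \tag{10}$$

**Step 3: The equilibrium correlates with $\xi$.** Put $\alpha_l=3|\zeta^l|/\sqrt N-1$. The event $\mathcal A$ that every $\alpha_l$ lies in $[1,3]$ has probability at least $1-2je^{-cN}\ge1/2$. Let $\mathcal J_e$ be the value of (7) at the point mass at $e$. Then
$$\mathcal J(\mu)-\mathcal J_e=\mathbb E_\mu\Big[\beta\langle\xi,v\rangle+\beta\langle Z,\mathcal R(\theta)\rangle-\sum_l\frac{\alpha_l}2|v^l|^2\Big]-\tfrac12|\mathbb E_\mu v|^2 .$$

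On $\mathcal A$, the value at the optimal $\mu$ is at most $\beta\langle\xi,\mathsf x\rangle+M_+$. Testing point masses shows that it is at least
$$\max_\theta\big\{\beta\langle\xi,v\rangle-\tfrac52|v|^2\big\}-M_-=\sum_l\Big(\sqrt{25+\beta^2|\xi^l|^2}-5\Big)-M_- .$$

For $s=\beta^2|\xi^l|^2$ we have $\sqrt{25+s}-5\ge s/10-s^2/1000$ and $\mathbb Es^2\le\mathbb Es=\beta^2(N-1)$. The sum therefore has mean at least $\beta^2n_0/22$. Since $\beta^2n_0=1/256$, the terms in (10) are negligible for large $j$. We conclude that
$$\mathbb E[\mathbf 1_{\mathcal A}\langle\xi,\mathsf x\rangle]\ge\frac{\beta n_0}{50}=\frac{\sqrt{n_0}}{800}. \tag{11}$$

**Step 4: The sensors miss $\xi$.** Any $k$ linear readings of $(\zeta,Z)$ are determined by $\zeta$ and $\Pi'Z$, for a fixed projector $\Pi'$ of rank at most $k$. Let $\widehat x=\mathbb E[\mathsf x\mid\zeta,\Pi'Z]$, so that $|\widehat x|^2\le j$.

The directions $e^l$ are independent and uniform, which gives
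$$\mathbb E[\Lambda\Lambda^T]=j(N-1)N^{-j}I .$$
Since $\mathbb E[\xi\mid\zeta,\Pi'Z]=\Lambda^T\Pi'Z$,
$$\big|\mathbb E[\mathbf 1_{\mathcal A}\langle\xi,\widehat x\rangle]\big|\le\sqrt j\,\|\Lambda^T\Pi'Z\|_2\le\sqrt{jkn_0N^{-j}} .$$
Subtracting this from (11) and using $\|\xi\|_2\le\sqrt{n_0}$ yields
$$\|\mathsf x-\widehat x\|_2\ge\frac1{800}-\sqrt{jkN^{-j}} .$$

For $k\le N^{j-2}$ and large $j$, Lemma 5 now gives $\mathcal E(H)\ge c\Delta/j$. Choose $j=\lfloor c'/\varepsilon\rfloor$ with $c'\le1/2$ small, and $N=\lfloor(n-1)/j\rfloor$. Then $N\ge\sqrt n\ge j$ and $N^{j-2}\ge n^{c/\varepsilon}$. □

### 4.6 Main result

Consider all instances with $n$ prosumers and $T\ge\varepsilon^{-3}$ that satisfy Assumption A1 with $\delta\le\varepsilon^2$. Let $k(n,\varepsilon)$ be the least $k$ such that each of them admits $k$ noise-free sensors with $\mathcal E(H)\le\varepsilon\Delta$.

**Theorem 3** *For all $\varepsilon$ below an absolute constant and all $n\ge2$,*
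$$e^{c/\varepsilon}\le k(n,\varepsilon)\le(n/\varepsilon)^{C/\varepsilon}.$$
*If $n\ge\varepsilon^{-2}$, then*
$$n^{c/\varepsilon}\le k(n,\varepsilon)\le n^{C/\varepsilon}.$$
*The same bounds hold if only meters are allowed.*

*Proof.* Apply Theorem 1 with $r=0$ and a small constant multiple of $\varepsilon$. The remaining terms are at most $C(\varepsilon^2+\varepsilon^{3/2})\Delta\le\varepsilon\Delta/2$. The lower bounds are Theorem 2. □

## 5 Illustrative examples

Both examples have one prosumer with potential $x^2/2$.

### 5.1 Clearing at the state estimate

Take $\mathcal X=[0,4]$ and constraints $x\ge w_i/\sqrt{\log p}$ for $i\le p$. Assumption A1 holds with $\delta=1/p$ for $p\ge4$. As $p\to\infty$, the GNE at time $T$ tends to $\sqrt2$ in mean square. Algorithm 1 reproduces this value without any sensor.

With $k$ sensors, the Kalman estimate satisfies $\mathbb E|\widehat w|^2\le k$. For fixed $k$, the GNE computed at that estimate therefore tends to $0$. Thus substituting the estimated state, as in [1], admits no network-independent sensor count. The unobserved constraints have a predictable collective effect, which step S2 restores.

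### 5.2 Feasibility beyond the horizon

Take $\mathcal X=[0,2R]$ and a fine polyhedral approximation of the constraint $x\ge|w|-\sqrt p+R$. By (G6), each slot up to $T$ is feasible with probability at least $1-e^{-R^2/2}$.

As $p\to\infty$, the variable $|\gamma|-\sqrt p$ tends to $N(0,1/2)$ and becomes independent of any fixed number of linear readings. For large $R$, the limiting error at time $T$ is close to $1/2=\Delta/(4R^2)$, far above $\Delta e^{-R^2/2}$. Hence Theorem 1 fails if feasibility is assumed only up to time $T$.

## 6 Conclusion

Under Gaussian drift from a known state and Assumption A1, the GNE can be tracked with a number of meters that depends only on the number of prosumers and the relative accuracy. For small $\varepsilon$ and $n\ge\varepsilon^{-2}$, the worst-case number is $n^{\Theta(1/\varepsilon)}$.

For smaller $n$, a factor $\log(1/\varepsilon)$ remains between the exponents of our bounds. The constants are large, and we do not give an efficient placement procedure. As in [1], the guarantee concerns distance to the equilibrium and does not ensure that the implemented trades satisfy every network limit.
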